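# With Designed Patterns, the Synchronous Exponential Correlation Associative Memory Meets the Sphere-Packing Bound at Every Base

Claude

*Autonomous unpublished manuscript*

***Abstract*—The exponential correlation associative memory (ECAM) with base $a>1$ is known to meet the sphere-packing bound when the fraction $\rho$ of random input errors is at least $1/(1+a^2)$. Below this threshold its known capacity exponent is smaller, and tends to zero as $a\to1$. We ask how much can be regained by choosing the memory patterns freely. For independent input errors and recall in one iteration, we prove that no pattern set meets the bound below the threshold, and that the known exponent is optimal whenever $\rho\ge 2/(a^4+3)$. With feedback the whole loss can be removed. For every $a>1$ and $0<\rho<1/2$, we construct pattern sets of any rate below the sphere-packing bound on which the unmodified synchronous ECAM recalls a uniformly chosen $N$-bit pattern exactly, with probability tending to one, in $O(N^{2/3})$ iterations. For a fixed bit-error probability, a number of iterations independent of $N$ suffices.**

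## I. INTRODUCTION

Nonlinear weighting of correlations raises the capacity of an associative memory far above that of the Hopfield network [1]. Chiueh and Goodman [2] weighted each memory pattern by $a^t$, where $t$ is its correlation with the current state. They found that this memory, the ECAM, can hold about $2^{NR_0}$ random $N$-bit patterns and correct a fraction $\rho$ of random errors in one iteration, where

$$R_0(a,\rho)=\begin{cases}1-\mathcal H(\rho), & \rho\ge 1/(1+a^2),\\ 1-\log\big[(1+a^{-2})a^{2\rho}\big], & \rho<1/(1+a^2).\end{cases}\tag{1}$$

Here $\mathcal H$ is the binary entropy and $\log$ is to base 2. The first line is the sphere-packing bound [3], which no memory can exceed. The second is strictly smaller. For $a=1.1$ and $\rho=0.1$ it equals $0.103$, whereas the bound is $0.531$. A large base is costly, because the dynamic range of the exponentiation circuits is $a^N$. It therefore matters whether the loss comes from the base itself, from the randomness of the patterns, or from stopping after one iteration.

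Later analyses of exponential memories have mostly retained random patterns [4]–[6]. Designed patterns have been studied through spherical codes in a continuous-state model [7], and through expander codes in a different architecture [8]. One ECAM iteration also has a Bayesian interpretation [9]. It is bitwise decoding at a finite temperature [10], and (1) is the corresponding threshold for random codes [11, Ch. 6]. The closest converse we know is that of Scarlett, Martinez, and Guillén i Fàbregas [12]. They showed that a mismatched decoder which samples a code word from its posterior can lose rate even with optimized codebooks. Such a decoder needs the correct word to carry almost all the weight. The ECAM needs only a weighted majority in each bit, so a different argument is required. To our knowledge, no rate above (1) has been achieved by the ECAM with vanishing error.

Section II defines one-step and iterated capacity. Section III proves a one-step converse for all pattern sets. Section IV presents the main result, that iteration with designed patterns attains the sphere-packing bound at every base. The two results together separate the capacities of the ECAM with and without feedback. The details of the construction occupy the appendices.

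## II. THE MODEL AND ITS STORAGE CAPACITY

Let $U\subseteq\{\pm1\}^N$ be a set of $M$ distinct memory patterns, of rate $(\log M)/N$. In the synchronous mode the evolution equation is

$$x'=\operatorname{sgn}\Big\{\sum_{u\in U}a^{\langle u,x\rangle}u\Big\}.\tag{2}$$

The value of $\operatorname{sgn}0$ will not matter.

### A. Normalized Weights

Put

$$\delta=\frac1{1+a^2},\qquad \theta=1-2\delta,\qquad K(v,x)=\prod_i(1+\theta v_ix_i).$$

Since $(1+\theta)/(1-\theta)=a^2$, we may replace $a^{\langle u,x\rangle}$ by $K(u,x)$ in (2). For words of length $j$, the function $2^{-j}K(\cdot,x)$ is the distribution obtained by flipping each bit of $x$ independently with probability $\delta$. At Hamming distance $qj$ we have $K=2^{j\psi(q)}$, where

$$\psi(q)=(1-q)\log(1+\theta)+q\log(1-\theta)=1-\mathcal H(q)-\mathrm{KL}(q\|\delta)\tag{3}$$

and $\mathrm{KL}$ is the binary relative entropy. The function $\psi$ is affine and strictly decreasing. The second line of (1) is $\psi(\rho)$.

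### B. One-Step and Iterated Capacity

Fix $0<\rho<1/2$. Choose $u$ uniformly from $U$, and form the input $x$ by flipping each bit independently with probability $\rho$. Let $P_e(t)$ be the expected fraction of bits that differ from $u$ after $t$ iterations.

The *one-step capacity* $C_1(a,\rho)$ is the supremum of the limiting rates of pattern sets with $P_e(1)\to0$ as $N\to\infty$. The *iterated capacity* $C_\infty(a,\rho)$ is defined likewise, with any number of iterations allowed.

Write $H$ for Shannon entropy. Subadditivity and concavity give $H(u\mid x)\le N\mathcal H(P_e(t))$. Also $H(x\mid u)=N\mathcal H(\rho)$. Hence

$$\log M\le H(x)-N\mathcal H(\rho)+N\mathcal H(P_e(t)).\tag{4}$$

Thus $C_1\le C_\infty\le1-\mathcal H(\rho)$. In this error model, the known achievability result [2], [11] reads as follows.

*Lemma 1:* If $0<R<R_0(a,\rho)$ and $U$ is a uniformly random set of $\lceil2^{RN}\rceil$ patterns, then with probability tending to one, (2) maps both $x$ and $u$ to $u$.

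*Proof:* With probability tending to one, $K(u,u)\ge K(u,x)\ge2^{N(\psi(\rho)-o(1))}$. If $\rho<\delta$, the other patterns have expected total weight at most $2M$, at either state. By Markov's inequality $u$ outweighs them.

If $\rho\ge\delta$, choose $\rho_1\in(\rho,1/2)$ with $R<1-\mathcal H(\rho_1)$. With probability tending to one, no other pattern is within $\rho_1N$ of either state. By the Chernoff bound, the more distant patterns have expected total weight at most $2M2^{-N\mathrm{KL}(\rho_1\|\delta)}=O(2^{N\psi(\rho_1)})$. Markov's inequality applies again. ∎

## III. THE CAPACITY OF ONE-STEP RECALL

For $0<\rho<\delta$ define

$$\rho^*=\max\Big\{\rho,\ \frac\rho2+\frac{1-\rho}{1+a^4}\Big\}.$$

The second entry increases with $\rho$, and at $\rho=\delta$ it equals $\delta[1/2+a^2/(1+a^4)]<\delta$. Hence $\rho^*<\delta$. Moreover, $\rho^*=\rho$ exactly when $\rho\ge2/(a^4+3)$.

*Theorem 2:* Let $a>1$ and $0<\rho<\delta$. Every pattern set with $\epsilon=P_e(1)\le\rho(\delta-\rho^*)$ satisfies

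$$\frac{\log M}{N}\le1-\mathcal H(\rho)-\mathrm{KL}\Big(\rho^*+\frac\epsilon\rho\,\Big\|\,\delta\Big)+\mathcal H(\epsilon).\tag{5}$$

*Proof:* Let $Z(x)=M^{-1}\sum_{v\in U}K(v,x)$. Given the input $x$, draw a pattern $v$ with probability $K(v,x)/(MZ(x))$. Let $qN$ be the expected distance between $v$ and $x$. We first bound $H(x)$ in terms of $q$, and then bound $q$.

The density of $x$ relative to the uniform distribution is

$$f(x)=M^{-1}\sum_{u\in U}\prod_i\big(1+(1-2\rho)u_ix_i\big).$$

Since $\theta<1-2\rho$, there is an independent bit-flip noise with correlation $\sqrt{\theta/(1-2\rho)}$. Let $S$ be the operator that averages over this noise. It is self-adjoint, and $Z=S^2f$. Writing $\operatorname{avg}$ for the uniform average on the cube, two uses of Jensen's inequality give

$$E\log Z(x)=\operatorname{avg}(f\log S^2f)\ge\operatorname{avg}(f\,S\log Sf)=\operatorname{avg}(Sf\log Sf)\ge0.$$

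Mutual information is at most the expected relative entropy from any fixed distribution. Using the uniform distribution on $U$, we obtain

$$I(x;v)\le E\log K(v,x)-E\log Z(x)\le N\psi(q).$$

Since $H(x\mid v)\le N\mathcal H(q)$, equation (3) yields

$$H(x)\le N[1-\mathrm{KL}(q\|\delta)].\tag{6}$$

Next fix a coordinate $i$, and condition on $u$ and all $x_j$ with $j\ne i$. Weight the patterns by $K$ with its $i$th factor omitted. Let $r$ be the total weight of those that disagree with $u$ at $i$, divided by the total weight of those that agree. The error at $i$ is independent of the conditioning, so the conditional probability that $v_i\ne x_i$ is

$$\phi(r)=(1-\rho)\frac r{a^2+r}+\frac\rho{1+a^2r}.$$

If $r>a^{-2}$, an input error at $i$ is not corrected. Therefore the probability of $r>a^{-2}$, averaged over $i$, is at most $\epsilon/\rho$.

The derivative $\phi'(r)$ has the sign of

$$\frac{1+a^2r}{a^2+r}-\sqrt{\frac\rho{1-\rho}},$$

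which increases with $r$. Thus the maximum of $\phi$ on $[0,a^{-2}]$ occurs at an endpoint, and it equals $\rho^*$. It follows that $q\le\rho^*+\epsilon/\rho\le\delta$. Since $\mathrm{KL}(\cdot\|\delta)$ decreases on $[0,\delta]$, (4) and (6) give (5). ∎

Together with Lemma 1 and (4), the theorem shows that for $0<\rho<1/2$,

$$C_1(a,\rho)=1-\mathcal H(\rho)\quad\text{if and only if}\quad\rho\ge\frac1{1+a^2},$$

$$C_1(a,\rho)=R_0(a,\rho)\quad\text{whenever}\quad\rho\ge\frac2{a^4+3}.$$

For $\rho<2/(a^4+3)$ our upper and lower bounds on $C_1$ do not meet.

## IV. THE CAPACITY OF ITERATED RECALL

*Theorem 3:* Let $a>1$, $0<\rho<1/2$, and $0<R<1-\mathcal H(\rho)$. For every sufficiently large $N$ there is a set of at least $2^{RN}$ distinct patterns with the following property. With probability $1-o(1)$ over a uniformly chosen pattern $u$ and the input errors, the synchronous ECAM reaches $u$ within $O(N^{2/3})$ iterations and remains there. In particular,

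$$C_\infty(a,\rho)=1-\mathcal H(\rho)\qquad\text{for every }a>1.$$

*Proof:* Lemma 1 covers $\rho\ge\delta$. We sketch the case $\rho<\delta$ here, and prove it in Appendices I–III.

All but $o(N)$ coordinates are divided into blocks, each protected by a linear code of rate close to $1-\mathcal H(\rho)$. At base $a$, an ECAM storing this code leaves a typical noisy block unchanged (Appendix I). We therefore make the memory copy one block many times into a buffer. This has the effect of raising the base for that block, which can then be decoded. The buffer is cleared and reused for the next block.

The obstacle is the Liapunov function of [2]. The total weight $\sum_uK(u,x)$ never decreases, and it can grow by a factor of at most $a^{2N}$. Moving toward a single dominant pattern multiplies its weight by $a^2$ per flipped bit, whereas our procedure flips far more than $N$ bits. We use mixtures of patterns whose votes nearly cancel. Such a mixture rewrites an entire register while its weight grows by only a constant factor. A clock selects the mixtures in turn (Appendix II).

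This gives a memory whose patterns have real multiplicities. We realize the multiplicities with distinct patterns by appending random tags. The number of tags is chosen so that the patterns carrying the true tag are negligible until decoding is almost complete. They then take over and restore every remaining coordinate, including the clock and buffer (Appendix III). ∎

Driving a computation in a symmetric network with a clock and graded weights is due to Orponen [13]. Long transients in such networks were constructed in [14]. Our storage of a bit as a complementary pair is the familiar dual-rail encoding, related to conservative logic [15]. The additional constraint here is that no connection weights can be programmed. The stored patterns must themselves supply the decoder, at no cost in rate.

Theorems 2 and 3 show that $C_1<C_\infty$ exactly when $\rho<1/(1+a^2)$. At the base $a=2$ simulated in [2], with $\rho=0.11$, both capacities are determined: $C_1\approx0.458$ and $C_\infty\approx0.500$.

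*Corollary 4:* Fix $0<\rho<1/2$.

1. For every $a>1$, $0<R<1-\mathcal H(\rho)$, and $\epsilon>0$, there is a $t_0$ such that, for all large $N$, some set of at least $2^{RN}$ patterns has $P_e(t_0)\le\epsilon$.
2. There are bases $a_N\to1$ and pattern sets of rate at least $1-\mathcal H(\rho)-o(1)$ for which iterated synchronous recall is exact with probability tending to one.

*Proof:* For 1), take one set from Theorem 3 with rate above $R$ and failure probability at most $\epsilon$. Use its Cartesian powers, padded with constant coordinates. Equation (2) acts separately on each factor. For 2), apply the theorem with $a=1+1/j$ and $R=1-\mathcal H(\rho)-1/j$, letting $j$ grow sufficiently slowly with $N$. ∎

In terms of the dynamic range $D=a^N$, the second line of (1) gives at most $D^{1-2\rho}$ patterns. In part 2), by contrast, $D=M^{o(1)}$.

## V. CONCLUSION

Under independent input errors, the threshold $\rho\ge1/(1+a^2)$ of Chiueh and Goodman is necessary for meeting the sphere-packing bound in one iteration, whatever patterns are stored. With synchronous feedback and designed patterns, no threshold remains.

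The construction guarantees recall on average over the stored patterns. It does not cover adversarial errors, asynchronous updating, or a dynamic range that stays bounded as $N$ grows. The exact one-step capacity for $\rho<2/(a^4+3)$ is also left open.

## APPENDIX I

Throughout the appendices $\rho<\delta$. Fix $R'$ with

$$\max\{R,\psi(\rho)\}<R'<1-\mathcal H(\rho).$$

Implied constants depend only on $a,\rho,R'$, and all lengths are sufficiently large. In an equality, $2^{O(j)}$ denotes a positive factor whose logarithm is $O(j)$ in absolute value.

For a nonzero positive measure $P$ on bipolar words, put

$$Z_P(x)=\sum_vP(v)K(v,x),\qquad h_P(x)=\sum_vP(v)K(v,x)v.$$

We call $Z_P(x)$ the *weight* of $P$ at $x$. We say that $P$ *sends $x$ to $x'$ with margin $\gamma$* if $x_i'h_{P,i}(x)\ge\gamma Z_P(x)$ for every $i$. The unit mass at $v$ is written $[v]$. The definitions give three rules.

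- *Products.* For a product of measures on disjoint coordinates, the weights multiply, and the margin is at least the smallest margin of a factor.
- *Domination.* If $P$ sends $x$ to $x'$ with margin $\gamma>0$ and $Z_Q(x)\le\gamma Z_P(x)/3$, then $P+Q$ does so with margin $\gamma/2$.
- *Bounded change.* Changing $j$ bits of $x$ changes any weight by a factor between $a^{-2j}$ and $a^{2j}$.

The next estimate is a standard truncated second-moment bound, of the kind used for soft covering [16].

*Lemma 5:* Let $0<\rho_1<\delta$ and $y\in\{\pm1\}^j$. Let $X_v$, $v\in\{\pm1\}^j$, be pairwise independent, with $|X_v|\le A$ and $E|X_v|\le p$. Then

$$\frac1{p2^j}E\Big|\sum_vK(v,y)(X_v-EX_v)\Big|\le2\exp\{-2(\delta-\rho_1)^2j\}+\Big(\frac{A2^{j\psi(\rho_1)}}{p2^j}\Big)^{1/2}.$$

*Proof:* By Hoeffding's inequality, the words at distance less than $\rho_1j$ from $y$ carry at most a fraction $\exp\{-2(\delta-\rho_1)^2j\}$ of $\sum_vK(v,y)=2^j$. This gives the first term. All other words have $K(v,y)\le2^{j\psi(\rho_1)}$, so their contribution has variance at most $2^{j\psi(\rho_1)}Ap2^j$. ∎

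A linear code is a subgroup $\mathcal C$ of $\{\pm1\}^m$ under coordinatewise multiplication, with identity $\mathbf 1$. Write $\mu$ for its uniform probability measure, and $z=Z_\mu$. Let $\operatorname{dec}(y)$ be a code word nearest to $y$.

*Lemma 6:* There is an $\alpha>0$ such that, for all large $m$, there exist a linear code with $|\mathcal C|\ge2^{R'm}$ and a set $\mathcal E$ of error words of probability $1-2^{-\Omega(m)}$ with the following properties. For all $c\in\mathcal C$, $e\in\mathcal E$, and $y=ce$:

1. $\operatorname{dec}(y)=c$.
2. The measure $\mu$ sends $y$ to $y$, and $c$ to $c$, with margin $\theta/2$.
3. $z(y)\le z(c)$.
4. $K(c,c)/z(c)\ge2^{\alpha m}K(c,y)/z(y)$.

*Proof:* Multiplication by a code word permutes $\mathcal C$, so take $c=\mathbf 1$. Every product of coordinates has $\mu$-mean 0 or 1. Expanding $K$ therefore shows that $z$ is a polynomial with nonnegative coefficients, which proves 3). The same expansion gives

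$$h_{\mu,i}(\mathbf 1)-\theta z(\mathbf 1)=(1-\theta^2)E_\mu\Big[v_i\prod_{j\ne i}(1+\theta v_j)\Big]\ge0,$$

which proves 2) for code words.

Now choose $\lfloor(1-R')m\rfloor$ independent uniform parity checks. For $v\ne\mathbf 1$, the events $v\in\mathcal C$ are pairwise independent with a common probability $p$, and $|\mathcal C|\ge p2^m\ge2^{R'm}$. Take $0<\eta<\min\{\rho,1/2-\rho\}$ such that

$$\psi(\rho-\eta)<R'<1-\mathcal H(\rho+\eta).$$

Except with probability $2^{-\Omega(m)}$, the word $e$ has between $(\rho-\eta)m$ and $(\rho+\eta)m$ errors. Fix such an $e$. The expected number of other code words within $(\rho+\eta)m$ of it is $2^{-\Omega(m)}$, which gives 1).

Apply Lemma 5 with $\rho_1=\rho$ and $A=1$, first to the indicators of $v\in\mathcal C$ and then to those indicators multiplied by $v_i$. In each case set $X_{\mathbf 1}=0$. The omitted word has weight at most $2^{m\psi(\rho-\eta)}=2^{-\Omega(m)}p2^m$. Thus, except with probability $2^{-\Omega(m)}$,

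$$|\mathcal C|z(e)=p2^m(1+o(1)),\qquad|\mathcal C|h_{\mu,i}(e)=p2^m(\theta e_i+o(1))\quad\text{for all }i.$$

This proves the rest of 2). Let $\mathcal E$ consist of the error words satisfying all these conditions.

Finally, $E[|\mathcal C|z(\mathbf 1)]\le2^{m\psi(0)}+p2^m$. By Markov's inequality, some code has both $|\mathcal C|z(\mathbf 1)$ and $\operatorname{Prob}(e\notin\mathcal E)$ at most three times their means. For this code and $e\in\mathcal E$,

$$\frac{K(\mathbf 1,\mathbf 1)/z(\mathbf 1)}{K(\mathbf 1,e)/z(e)}\ge\frac1{12}\,2^{m[\min\{R',\psi(0)\}-\psi(\rho-\eta)]}.$$

The bracket is positive, which proves 4). ∎

## APPENDIX II

### A. The Registers

Set

$$m=\lfloor N^{1/3}\rfloor,\qquad n=\lfloor(N-N^{0.9})/m\rfloor,\qquad T=3n,$$

$$r=m\lceil\ln N\rceil,\qquad L=\lceil N^{2/3}\ln^2N\rceil,\qquad d=\lceil N^{0.7}\rceil.$$

A *cell* is a pair of coordinates. It stores $\sigma\in\{\pm1\}$ as $(\sigma,-\sigma)$. A register is *valid* if every cell has this form, and *blank* if every cell stores $-1$. The coordinates are divided as follows.

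- The *data* consist of $n$ blocks $x_1,\dots,x_n$ of length $m$, used with the code of Lemma 6. Put $B(x)=\prod_{b=1}^nz(x_b)$.
- The *buffer* has $mr$ cells. Its state $Y(y)$ stores each bit of $y\in\{\pm1\}^m$ in $r$ cells.
- Two *clock registers*, numbered 0 and 1, each have $L\lceil\log(T+2)\rceil$ cells. For $-1\le t\le T$, the state $\operatorname{code}(t)$ stores each binary digit of $t+1$ in $L$ cells.
- The *detector* has $d$ coordinates.
- The *tag* has the remaining $s$ coordinates. It is omitted until Appendix III.

The buffer and clock together form the *control*, whose length $\ell$ satisfies $L\le\ell=O(N^{2/3}\ln^3N)$. Thus

$$m+T\log N=o(L),\qquad\ell=o(d),\qquad s=(1+o(1))N^{0.9}.\tag{7}$$

### B. Rewriting with Bounded Growth of Weight

On one cell, define

$$\nu=\frac{[(1,1)]+[(-1,-1)]}{2(1-\theta^2)}.$$

At either valid state, $Z_\nu=1$ and $h_\nu=0$. For a valid word $\omega$ on $j$ cells, let

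$$W_\omega=\frac1j\sum_{\pi=1}^j\frac{[\omega_\pi]}{K(\omega_\pi,(-1,1))}\otimes\bigotimes_{\pi'\ne\pi}\nu,$$

where the first factor is placed on cell $\pi$. At a valid state, only the $\pi$th summand has a nonzero vote on cell $\pi$. Each summand, before division by $j$, has weight in $[a^{-4},a^4]$. Consequently:

**(W)** At every valid state, $W_\omega$ has weight in $[a^{-4},a^4]$ and sends the state to $\omega$ with margin $a^{-8}/j$. At the blank state, its weight is 1 and $h_{W_\omega}=\omega/j$.

We need a similar measure for data blocks, which are not stored in cells. Let $y,c\in\{\pm1\}^m$. If they differ in at most one place, take $G_{y,c}$ proportional to $[c]$. Otherwise divide their differing coordinates into pairs, with at most one left over. For each pair $\pi$, form the product of the following measures:

- the unit mass at $c$, on $\pi$ and on all unpaired coordinates;
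- on every other pair, unit masses at the two words that agree with $y$ in exactly one place.

Let $G_{y,c}$ be proportional to the sum of these products. In both cases normalize its weight at $y$ to 1.

At $y$ the summands have equal weights, and only the summand $\pi$ has a nonzero vote on the pair $\pi$. In passing from $y$ to $c$, each summand gains $a^4$ on its own pair, at most $a^2$ on the leftover coordinate, and nothing elsewhere. Hence:

**(G)** The measure $G_{y,c}$ sends $y$ to $c$ with margin $1/m$. Its weight is 1 at $y$, at most $a^6$ at $c$, and at most $a^{2m}$ everywhere.

### C. The Weighted Memory

The *clock state at time $t$* has $\operatorname{code}(t)$ in register $t\bmod2$ and $\operatorname{code}(t-1)$ in the other. The *initial control word* consists of the clock state at time 0 and a blank buffer.

Put $\kappa=(1+\theta)/2$, so that $\theta<\kappa<1$. Let $P_0$ be the product probability measure with $\mu$ on every block, the initial control word, and independent detector bits of mean $\kappa$.

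*Lemma 7:* There is a positive measure $P_1$ such that $P=P_0+P_1$ has the following properties.

1. The mass of $P_1$ is at most $2^{-\Omega(d)}$. It is a positive combination of product measures, each equal to $\mu$ on all but at most one block and to a unit mass on the remaining coordinates.
2. $Z_P(x)=2^{O(d)}B(x)$ for every $x$.
3. Suppose $x(-1)$ has blocks $y_b=c_be_b$ with $c_b\in\mathcal C$ and $e_b\in\mathcal E$, an arbitrary control word, and at least $\rho d/2$ negative detector bits. Then there are states $x(0),\dots,x(T)$ such that $P$ sends $x(t)$ to $x(t+1)$ with margin $1/N$ for $-1\le t<T$. Block $b$ of $x(t)$ is $y_b$ for $t\le3b-2$ and $c_b$ afterward.

*Proof:* We define the instructions, attach the clock, and then treat the first iteration.

*Instructions.* On block $b$ and the buffer, define

$$F_{3b-3}=\sum_{c\in\mathcal C}\mu(c)\,[c]\otimes W_{Y(c)}\qquad\text{(read)},$$

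$$F_{3b-2}=\sum_{y\in\{\pm1\}^m}z(y)\,G_{y,\operatorname{dec}(y)}\otimes\frac{[Y(y)]}{K(Y(y),Y(y))}\qquad\text{(decode)},$$

$$F_{3b-1}=\mu\otimes W_{\rm blank}\qquad\text{(clear)}.$$

Extend each measure by $\mu$ on every other block. By (W), (G), and $z(y)/z(x_b)\le a^{2m}$, every state with a valid buffer satisfies

$$Z_{F_t}(x)\le2^ma^{4m}B(x).\tag{8}$$

For $0\le t\le T$, let $x(t)$ have the blocks specified in 3), the clock state at time $t$, and an all-positive detector. Its buffer is $Y(y_b)$ when $t=3b-2$ or $3b-1$, and is blank otherwise. We claim that $F_t$ sends the data and buffer of $x(t)$ to those of $x(t+1)$ with margin $\Omega(1/\ell)$, and that

$$Z_{F_t}(x(t))\ge a^{-4}B(x(t)),\qquad Z_{F_t}(x(t+1))\le2a^6B(x(t+1)).\tag{9}$$

The blocks other than $b$ are preserved by part 2) of Lemma 6. For clearing, the claim follows from that lemma and (W).

For reading, the buffer is blank, so the weight on block $b$ and the buffer is $z(y_b)$. The vote on the block is $h_\mu(y_b)$. On a cell assigned to bit $i$, the vote is $(1,-1)h_{\mu,i}(y_b)/(mr)$. Thus the block is preserved and the buffer becomes $Y(y_b)$, with margin $\theta/(2mr)$. Property (W) gives (9).

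For decoding, the buffer is $Y(y_b)$ at both times. If $y\ne y_b$, then $Y(y)$ differs from it in at least $2r$ coordinates. All such summands together therefore have weight at most $2^ma^{4m-4r}B\le N^{-2}B$ at either time. The summand $y=y_b$ has weight $B(x(t))$ at $x(t)$ and makes the required transition with margin $1/m$. At $x(t+1)$ its weight is at most

$$a^6\frac{z(y_b)}{z(c_b)}B(x(t+1))\le a^6B(x(t+1)).$$

Domination completes the proof of the claim.

*Clock.* For $0\le t<T$, let $Q_t$ be the product of

$$[\operatorname{code}(t)]/K(\operatorname{code}(t),\operatorname{code}(t))$$

on register $t\bmod2$ and $W_{\operatorname{code}(t+1)}$ on the other register. It advances the clock from time $t$ to time $t+1$ with margin $\Omega(1/\ell)$.

At time $t$, the weight of $Q_t$ is at least $a^{-4}$, and that of $Q_{t-1}$ is at most $a^4$. Every other $Q_j$ mismatches register $j\bmod2$ in at least $L$ cells, and so has weight at most $a^{4-4L}$. Define

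$$V=\sum_{t=0}^{T-1}N^{2t}\,Q_t\otimes F_t.$$

At $x(t)$, with $t<T$, term $t$ has weight at least $a^{-8}N^{2t}B(x(t))$. By (9), term $t-1$, if present, has $O(N^{-2})$ times the weight of term $t$. By (7) and (8), the remaining terms together have weight at most

$$TN^{2T}a^{4-4L}2^ma^{4m}B(x(t))\le N^{-2}B(x(t)).$$

Thus $V$ makes every required transition of data and control with margin $\Omega(1/\ell)$.

When the control holds its initial word, (7) and (8) give $Z_V(x)\le2^{O(\ell)}B(x)$ for all data. By bounded change,

$$Z_V(x)\le2^{O(\ell)}B(x)\quad\text{for every }x.\tag{10}$$

The uniform average of $Z_V$ is the mass of $V$, and the uniform average of $B$ is 1. Hence this mass is at most $2^{O(\ell)}$.

*First iteration.* Put

$$P_1=4^\ell\Big(\frac{1+\kappa\theta}{1+\theta}\Big)^d\,V\otimes[\mathbf 1],$$

with the last factor on the detector. Since $\kappa<1$ and $\ell=o(d)$, part 1) holds. Part 2) follows from (10) and $Z_{P_0}(x)=2^{O(d)}B(x)$.

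Under $P_0$, a detector bit in state $\sigma$ has weight $1+\kappa\theta\sigma$ and vote $\kappa+\theta\sigma>0$. Hence $P_0$ sends $x(-1)$ to $x(0)$ with a constant margin. At $x(-1)$, (10) gives

$$\frac{Z_{P_1}}{Z_{P_0}}\le2^{O(\ell)}\left[\frac{(1+\kappa\theta)(1-\theta)}{(1-\kappa\theta)(1+\theta)}\right]^{\rho d/2}\le2^{-\Omega(d)}.$$

At $x(t)$ with $0\le t<T$, the detector is all positive, and

$$Z_{P_0}\le2^\ell(1+\kappa\theta)^dB,\qquad Z_{P_1}\ge a^{-8}4^\ell(1+\kappa\theta)^dB.$$

So $P_0$ dominates the first transition and $P_1$ dominates all later ones. Every resulting margin is $\Omega(1/\ell)$, and hence at least $1/N$. This proves 3). ∎

## APPENDIX III

We now complete the proof of Theorem 3 for $\rho<\delta$.

### A. The Pattern Set

Call the last $k=\lceil N^{0.8}/m\rceil$ data blocks *key blocks*. Then

$$d=o(km),\qquad T\log N=o(km),\qquad km=o(s).\tag{11}$$

For an error word $e$ on one block, put $\zeta(e)=\log[K(\mathbf 1,e)/z(e)]$, and let $\bar\zeta$ be its mean. We have $|\zeta(e)|=O(m)$ for all $e$. Part 4) of Lemma 6 therefore gives

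$$\zeta(\mathbf 1)-\bar\zeta\ge\alpha m-o(1).\tag{12}$$

A *box* is a set of words on the nontag coordinates obtained by fixing the control, the detector, the key blocks, and at most one further block. Each remaining block ranges over $\mathcal C$. We identify a box with its counting measure.

Expanding $P_0$ and $P_1$ on the coordinates to be fixed gives $P=\sum_\tau p_\tau\tau$. The boxes arising from $P_0$ have $M_0=|\mathcal C|^{n-k}$ elements, and their coefficients sum to $1/M_0$. Every box has between $M_0/|\mathcal C|$ and $M_0$ elements. Hence the coefficients arising from $P_1$ sum to at most $2^{m-\Omega(d)}/M_0$.

A *random box* is drawn with probability proportional to $p_\tau$. It arises from $P_0$ with probability $1-o(1)$. Its expected counting measure is a multiple of $P$, with weight

$$\bar Z(x)=E_\tau Z_\tau(x)=(1+o(1))M_0Z_P(x).\tag{13}$$

Any two boxes have identical factors outside $O(km)$ coordinates. A nonempty set of words on $j$ coordinates has weight between $(1-\theta)^j$ and $2^j$. Thus, for all $\tau$ and $x$,

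$$Z_\tau(x)\le2^{O(km)}\bar Z(x).\tag{14}$$

Put $g_0=s\psi(\rho)+k\bar\zeta$. Choose a real number $g$ uniformly from

$$[\,g_0+\alpha km/3,\ g_0+2\alpha km/3\,].$$

Since $0<\psi(\delta)<\psi(\rho)<1$, we have $g=\Omega(s)$ and $g<s$. Select each tag $w\in\{\pm1\}^s$ independently with probability $2^{g-s}$, and assign it an independent random box $\tau_w$. Define

$$U=\bigcup_{w\text{ selected}}\tau_w\times\{w\}.$$

The union is disjoint. By Chebyshev's inequality, with probability $1-o(1)$,

$$|U|\ge2^{g-1}M_0\ge2^{R'm(n-k)}\ge2^{RN}.\tag{15}$$

Say that recall *fails* unless the ECAM reaches the chosen pattern within $T+2$ iterations and remains there. Let $\Phi$ be the sum of the failure probabilities over all patterns in $U$. It suffices to prove

$$E\big[\Phi/(2^gM_0)\big]=o(1).\tag{16}$$

Indeed, Markov's inequality then gives a realization satisfying (15) and $\Phi/|U|=o(1)$.

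Since every box has at most $M_0$ elements, the left side of (16) is at most the failure probability in the following experiment. Independently choose $g$, a uniform tag $w^*$, and a random box $\tau^*$. Force $w^*$ to be selected with this box, and sample the other tags as before. Choose $u$ uniformly from $\tau^*\times\{w^*\}$ and apply the input errors. We may assume that $\tau^*$ arises from $P_0$. The nontag part of $u$ then has distribution $P_0$.

### B. Regular Inputs

Write the input as $(x(-1),\xi)$, where $\xi$ is the noisy tag. Let $c_b$ be the blocks of $u$ and $e_b$ their error words. Call the input *regular* if it satisfies the hypotheses of part 3) of Lemma 7 with these words, and

$$\Big|\sum_{b>n-k}\zeta(e_b)-k\bar\zeta\Big|\le d,\qquad|\log K(w^*,\xi)-s\psi(\rho)|\le d.\tag{17}$$

Some $e_b$ lies outside $\mathcal E$ with probability at most $n2^{-\Omega(m)}$. The noisy detector bits are independent, and each is negative with probability at least $\rho$. The detector condition therefore fails with probability $2^{-\Omega(d)}$. By Hoeffding's inequality, the conditions in (17) fail with probabilities $2^{-\Omega(d^2/(km^2))}$ and $2^{-\Omega(d^2/s)}$. Altogether, the input is irregular with probability at most $2^{-\Omega(N^{1/4})}$.

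Fix $u$, $\tau^*$, and a regular input. Lemma 7 supplies states $x(-1),\dots,x(T)$. These states depend neither on $g$ nor on the choices made at the other tags.

### C. The Patterns with Other Tags

The uniform probability measure on tags has weight 1 and vote $\theta\xi$ at $\xi$. Multiply it by $2^g$ and by the expected counting measure of a random box. Call the result the *mean memory*. Its weight at $(x(t),\xi)$ is $2^g\bar Z(x(t))$. For $t<T$, it sends this state to $(x(t+1),\xi)$ with margin $1/N$.

Fix $g$ and $t$. For $w\ne w^*$, let $X_w=Z_{\tau_w}(x(t))/\bar Z(x(t))$ if $w$ is selected, and $X_w=0$ otherwise. Set $X_{w^*}=0$. By (14), Lemma 5 applies with $y=\xi$ and

$$p=2^{g-s},\qquad A=2^{O(km)},\qquad\rho_1=(\rho+\delta)/2.$$

Its right side is $2^{-\Omega(s)}$, because $g=s\psi(\rho)+O(km)$, $\psi(\rho_1)<\psi(\rho)$, and $km=o(s)$. Omitting $w^*$ changes the mean by a fraction at most $((1+\theta)/2)^s$ of the mean weight.

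The same argument applies to each component of the vote. Replace $Z_{\tau_w}$ by $h_{\tau_w,i}$ for a nontag coordinate, and by $w_iZ_{\tau_w}$ for a tag coordinate. Markov's inequality and a union bound now give the following, with probability $1-o(1)$.

**(A)** At every state $(x(t),\xi)$, the weight and each vote component of the patterns with tags other than $w^*$ differ from those of the mean memory by at most $N^{-2}2^g\bar Z(x(t))$.

### D. The Patterns with the True Tag

Measure the relative weight of these patterns by

$$\Lambda_t=\log\frac{K(w^*,\xi)\,Z_{\tau^*}(x(t))}{2^g\bar Z(x(t))}.$$

The box $\tau^*$ fixes its key blocks to the words $c_b$, so

$$Z_{\tau^*}(x)=2^{O(d)}M_0\prod_{b\le n-k}z(x_b)\prod_{b>n-k}K(c_b,x_b).$$

Together with (13), (17), and part 2) of Lemma 7, this gives

$$\Lambda_t=s\psi(\rho)-g+\sum_{b>n-k}\log\frac{K(c_b,x_b(t))}{z(x_b(t))}+O(d).$$

A summand equals $\zeta(e_b)$ before its block is decoded, and $\zeta(\mathbf 1)$ afterward. Put $T_0=3(n-k)$. By (11), (12), (17), and the choice of $g$,

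$$\Lambda_t\le-\alpha km/4\quad(-1\le t\le T_0),\qquad\Lambda_T\ge\alpha km/4.\tag{18}$$

We must also exclude a time at which the true tag disturbs the computation without dominating it. Each $\Lambda_t$ is a fixed number minus the uniform variable $g$. Hence

$$\operatorname{Prob}\big(|\Lambda_t|\le3\log N\text{ for some }t\big)\le\frac{18(T+2)\log N}{\alpha km}=o(1).$$

Exclude this event and assume (A). Let $t^*$ be the first time at which $\Lambda_t>3\log N$. By (18), $T_0<t^*\le T$.

Before $t^*$, the true tag has relative weight below $N^{-3}$. The relative error in (A) is at most $N^{-2}$, while the mean memory has margin $1/N$. By induction, the actual ECAM passes through the states $(x(t),\xi)$ up to time $t^*$.

At that time all nonkey blocks have been decoded. By part 2) of Lemma 6, the set $\tau^*\times\{w^*\}$ preserves these blocks with margin $\theta/2$. On every other coordinate all its members agree with $u$. It therefore sends the state to $u$ with margin $\theta/2$. By (A), the remaining patterns have at most $2N^{-3}$ times its weight. Thus the next state is $u$.

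This last transition flips only coordinates on which all members of $\tau^*\times\{w^*\}$ agree with $u$. Each flip multiplies their weights by $a^2$, and the weight of any other pattern by at most $a^2$. The same set therefore dominates at $u$, and it sends $u$ to itself with margin $\theta/2$. Hence $u$ is a fixed point.

The number of iterations is $t^*+2\le T+2=O(N^{2/3})$. This proves (16) and the theorem. ∎

Theorem 3 also holds for exactly $\lfloor\rho N\rfloor$ uniformly placed errors, as in the simulations of [2]. That model is ours conditioned on an event of probability $\Omega(N^{-1/2})$. Irregular inputs therefore still have probability $o(1)$, and the rest of the proof applies to each regular input.

## REFERENCES

[1] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Nat. Acad. Sci. USA*, vol. 79, pp. 2554–2558, 1982.

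[2] T.-D. Chiueh and R. M. Goodman, "Recurrent correlation associative memories," *IEEE Trans. Neural Networks*, vol. 2, pp. 275–284, 1991.

[3] P. A. Chou, "The capacity of the Kanerva associative memory," *IEEE Trans. Inform. Theory*, vol. 35, pp. 281–298, 1989.

[4] R. C. Wilson and E. R. Hancock, "A study of pattern recovery in recurrent correlation associative memories," *IEEE Trans. Neural Networks*, vol. 14, pp. 506–519, 2003.

[5] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet, "On a model of associative memory with huge storage capacity," *J. Stat. Phys.*, vol. 168, pp. 288–299, 2017.

[6] C. Lucibello and M. Mézard, "Exponential capacity of dense associative memories," *Phys. Rev. Lett.*, vol. 132, 077301, 2024.

[7] J. Y.-C. Hu, D. Wu, and H. Liu, "Provably optimal memory capacity for modern Hopfield models: Transformer-compatible dense associative memories as spherical codes," in *Advances in Neural Information Processing Systems*, 2024.

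[8] R. Chaudhuri and I. Fiete, "Associative content-addressable networks with exponentially many robust stable states," arXiv:1704.02019, 2017.

[9] E. R. Hancock and M. Pelillo, "A Bayesian interpretation for the exponential correlation associative memory," *Pattern Recognition Lett.*, vol. 19, pp. 149–159, 1998.

[10] P. Ruján, "Finite temperature error-correcting codes," *Phys. Rev. Lett.*, vol. 70, pp. 2968–2971, 1993.

[11] M. Mézard and A. Montanari, *Information, Physics, and Computation*. Oxford Univ. Press, 2009.

[12] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas, "The likelihood decoder: Error exponents and mismatch," in *Proc. IEEE Int. Symp. Inform. Theory*, 2015.

[13] P. Orponen, "The computational power of discrete Hopfield nets with hidden units," *Neural Computation*, vol. 8, pp. 403–415, 1996.

[14] E. Goles and S. Martínez, "Exponential transient classes of symmetric neural networks for synchronous and sequential updating," *Complex Systems*, vol. 3, no. 6, 1989.

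[15] E. Fredkin and T. Toffoli, "Conservative logic," *Int. J. Theor. Phys.*, vol. 21, pp. 219–253, 1982.

[16] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inform. Theory*, vol. 21, pp. 163–179, 1975.
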